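# Bounding Main Task Risk with Heterogeneous Auxiliary Tasks: A Fast Rate for the Auxiliary Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert annotations that exist only at training time can serve as auxiliary tasks. Situ, Yuan and Zouridakis (2011) proposed a kernel model of this kind and bounded its main task risk. Their distribution-free bound, and the better ones that follow from multiple kernel learning, charge $\sqrt{N/n}$ for auxiliary classifiers of capacity $N$ trained on $n$ examples. We study the same hypothesis class, with bounded features and quadratic auxiliary loss. When training error is measured by the fraction of margin violations, we reduce this charge to $N/n$ up to explicit logarithmic terms, however noisy the main task is. We then show that our bound gives the worst-case generalization gap up to a universal constant, logarithms included. The lower bound assumes at least two auxiliary tasks, equal regularization parameters not exceeding $n$, and a sufficiently small margin and failure probability. Under the same assumptions, the fast rate is impossible if the auxiliary loss is dropped or if the gap is measured against the hinge loss.

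## 1 Introduction

A dermatologist can mark the anatomical patterns in a training image, but is usually absent when a screening system is used. Caruana (1997) suggested learning such annotations as additional tasks. Situ et al. (2011) developed this idea for tasks with different input spaces. Their main classifier is a weighted sum of slightly adapted auxiliary classifiers, and the auxiliary training loss acts as a regularizer. Their Theorem 1 bounds the risk of the resulting sample-dependent class.

That theorem does not explain what the annotations contribute. Deleting the auxiliary loss gives a larger class, which is an ordinary $\ell_p$ multiple kernel learning (MKL) class. The MKL bounds of Cortes et al. (2010) and Kloft and Blanchard (2012) for this larger class are already at least as good, up to a constant, as the distribution-free part of the theorem. Recent tight margin bounds (Larsen and Schalburg, 2025a,b) do not use auxiliary labels either. When the main task has a constant training error, all of these results pay for the auxiliary classifiers at the rate $n^{-1/2}$.

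We show that the auxiliary loss changes this rate. The main classifier is the sum of an idealized classifier, which reads the true annotations, and a residual. The capacity of the auxiliary classifiers resides in the residual, and the auxiliary loss forces the residual to be small on the sample.

This paper contributes:

(a) a risk bound with a fast rate for the auxiliary classifiers, in data-dependent and distribution-free forms (Theorem 1);

(b) a lower bound that matches the distribution-free bound on the worst-case gap, under the assumptions listed in the abstract (Theorem 2);

(c) a sharper bound in the original hinge loss form, and a proof, under those assumptions, that this form cannot have the fast rate (Theorem 3).

## 2 The Learning Model

### 2.1 Symbols and Notations

There are $m$ auxiliary tasks, and task $m+1$ is the main task. An example is $Z=((x^l)_{l=1}^{m+1},(y^l)_{l=1}^{m+1})$. Here $y^l\in\{-1,1\}$, and $x^l$ lies in a Euclidean space $\mathcal X_l$ of arbitrary finite dimension, with $\|x^l\|\le1$. The training set $X$ consists of $n$ i.i.d. examples from a distribution $P$, and $P_n$ is its empirical measure.

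We fix $1\le p<\infty$ and let $1/p+1/q=1$, with $q=\infty$ when $p=1$. The letter $c$ denotes a positive universal constant that may change between occurrences.

### 2.2 Problem Statement

Given $B>0$ and $C_1,\dots,C_m>0$, the class $\mathcal H_1$ of Situ et al. (2011) consists of the functions

$$h(x)=\sum_{l=1}^m d_l(w_l+v_l)^Tx^l+d_{m+1}w_{m+1}^Tx^{m+1}$$

with $\boldsymbol d\ge0$, $\|\boldsymbol d\|_p\le1$ and

$$\sum_{l=1}^m d_l\big(\|v_l\|^2+J_l\big)+d_{m+1}\|w_{m+1}\|^2\le2B,\qquad J_l=C_l\|w_l\|^2+\sum_{i=1}^n(w_l^Tx_i^l-y_i^l)^2. \tag{1}$$

The vector $w_l$ is the classifier of task $l$, and $v_l$ adapts it to the main task. We call $\sum_ld_l\sum_i(w_l^Tx_i^l-y_i^l)^2$ the *auxiliary loss*.

For a margin $\gamma>0$, the slack variables are $\xi_i=\max(0,\gamma-y_i^{m+1}h(x_i))$. We compare the risk with the fraction of nonzero slacks:

$$L(h)=P\big(y^{m+1}h(x)\le0\big),\qquad \hat L_\gamma(h)=P_n\big(y^{m+1}h(x)<\gamma\big).$$

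## 3 Formal Analysis

Let $C_{\min}=\min_lC_l$ and

$$\lambda=\min(C_{\min},n),\qquad\rho=\frac B\lambda,\qquad M=\min(m^{1/q},\rho),\qquad\kappa=\min\Big\{\ln(em),\ q\ln\frac{em^{1/q}}M\Big\},$$

where $\kappa=\ln(em)$ if $p=1$. Note that $\kappa\ge1$. The number $M$ controls the total auxiliary weight, and $\kappa$ is the cost of selecting a task. Table 1 lists four capacities.

**Table 1: Capacities**

| Symbol | Value | Part of the model |
|---|---|---|
| $N_0$ | $B/\gamma^2$ | features of the main task |
| $N_v$ | $BM/\gamma^2$ | adaptation vectors |
| $N_y$ | $\min(m,M^2/\gamma^2)$ | weighted vote of the true auxiliary labels |
| $N_w$ | $\rho M/\gamma^2$ | auxiliary classifiers |

Only $N_w$ is unbounded as $C_{\min}\to0$. We also define

$$\Psi(N)=N\min\{\kappa,\ln(e+m/N)\},\qquad\Lambda(N)=N\ln(e+n/N).$$

Both functions are nondecreasing and at least $N$, and their ratios to $N$ are nonincreasing. For $0<\tau\le1$ put

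$$H(\tau)=(1+N_0)\ln\frac e\tau+\Psi\Big((N_v+N_y)\ln\frac e\tau\Big)+\ln\frac1\delta .$$

**Theorem 1.** *Fix $B,\gamma,C_l>0$, $\delta\in(0,1)$ and $P$. With probability at least $1-\delta$, every $h\in\mathcal H_1$ and every $\tau\in(0,1]$ with $\tau\ge\hat L_\gamma(h)$ satisfy*

$$L(h)\le\tau+c\Big(\sqrt{\frac{\tau H(\tau)}n}+\frac{H(\tau)}n+\mathcal E\Big), \tag{2}$$

*and consequently*

$$L(h)\le\hat L_\gamma(h)+c\Big(\sqrt{\frac{1+N_0+\Psi(N_v+N_y)+\ln(1/\delta)}n}+\mathcal E\Big). \tag{3}$$

*Either of the following may be used for $\mathcal E$.*

*(i) Let $V\subseteq\mathcal X_1\times\dots\times\mathcal X_m$ be a subspace of dimension $r$, chosen independently of $X$. Let $s_i$ be the distance from $(x_i^l)_{l=1}^m$ to $V$. With $e^{-\infty}=0$, take*

$$\mathcal E=\mathcal E_V:=\frac1n\Big[\Lambda(m+r)+\min_{N=1,2,\dots}\Big\{N+\sum_{i=1}^n\exp\Big(-\frac{N\gamma^2}{\rho s_i^2}\Big)\Big\}\Big].$$

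*(ii) Take*

$$\mathcal E=\mathcal E_*:=\frac{N_w\ln(e+n/N_w)+\kappa\sqrt{N_w}}n .$$

In (ii), the selection cost $\kappa$ multiplies only $\sqrt{N_w}$, whereas in Rademacher bounds for MKL it multiplies the whole capacity. The next theorem shows that this form is exact.

**Theorem 2.** *There is a universal $c_0>0$ with the following property. Assume*

$$m\ge2,\qquad C_1=\dots=C_m\le n,\qquad\gamma\le c_0\min(\sqrt B,M),\qquad\delta\le c_0. \tag{4}$$

*Then each statement below holds for some feature spaces and some $P$ with unit-norm features.*

*(i) With probability greater than $\delta$, some $h\in\mathcal H_1$ has*

$$L(h)-\hat L_\gamma(h)\ge c\min\big\{1,\sqrt{H(1)/n}+\mathcal E_*\big\}.$$

*(ii) With probability at least $1/3$, some $h\in\mathcal H_1$ has $\hat L_\gamma(h)=0$, zero auxiliary loss, and $L(h)\ge c\min\{1,\mathcal E_*\}$.*

*(iii) If the auxiliary loss is deleted from (1), then with probability at least $1/16$ some $h$ in the enlarged class has $L(h)-\hat L_\gamma(h)\ge c\min\{1,\sqrt{N_w/n}\}$.*

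Situ et al. (2011) use the hinge loss $\frac1{n\gamma}\sum_i\xi_i$ as their empirical term. The last theorem treats that form.

**Theorem 3.** *(i) In the setting of Theorem 1, with probability at least $1-\delta$ every $h\in\mathcal H_1$ satisfies*

$$L(h)\le\frac1{n\gamma}\sum_{i=1}^n\xi_i+c\sqrt{\frac{N_0+\kappa(N_v+N_w)+\ln(1/\delta)}n}.$$

*(ii) Under (4), there are feature spaces and a distribution for which, almost surely, some $h\in\mathcal H_1$ has $L(h)-\frac1{n\gamma}\sum_i\xi_i\ge c\min\{1,\sqrt{N_w/n}\}$.*

Thus the fast rate requires a change of empirical term. A small change suffices. For $0<\epsilon<1$ we have $\hat L_{\epsilon\gamma}(h)\le(1-\epsilon)^{-1}\frac1{n\gamma}\sum_i\xi_i$, so Theorem 1 at margin $\epsilon\gamma$ gives the fast rate with a slightly inflated hinge loss.

All proofs are in the appendix. The main difficulty is to bound the residual without superfluous logarithms. We do so by sampling about $\sqrt{N_w}$ tasks and comparing the $j$-th with a threshold proportional to $j$ (Lemma 4).

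## 4 Comparison and Discussions

Table 2 takes $C_l=n^{-a}$ with $0<a<1$. The other parameters are fixed, and the margin error $\hat L_\gamma$ is bounded away from zero.

**Table 2: Order of the Distribution-Free Complexity Term**

| Bound | Order |
|---|---|
| Situ et al. (2011), Theorem 1(ii) | $n^{-(1-a)/2}$ |
| MKL bounds | $n^{-(1-a)/2}$ |
| Larsen and Schalburg (2025a), on concatenated features | $n^{-(1-a)/2}$ |
| Theorem 1(ii) of this paper | $n^{-1/2}+n^{-(1-a)}\ln n$ |

(a) For $a=1/2$, the rate improves from $n^{-1/4}$ to $n^{-1/2}\ln n$. By Theorem 2(iii), no bound for the class without the auxiliary loss can achieve this. By Theorem 2(i), under (4), inequality (3) with $\mathcal E_*$ can be improved by at most a constant factor whenever it is nontrivial.

(b) The MKL complexity term has order

$$\sqrt{\frac{B(1+1/C_{\min})\,m^{1/q}\min(q,\ln em)}{\gamma^2n}},$$

which grows polynomially in $m$ when $p>1$. Since $M\le\rho$, our distribution-free bounds grow at most logarithmically in $m$ for every $p$ when the other parameters are fixed.

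(c) The constant $E'$ of Situ et al. (2011) satisfies $2E'\ge\rho+m^{1+1/(2q)}\sqrt{2B/C_{\min}}$. Also, $M\kappa\le m^{1/q}\min(q,\ln em)\le2m$. Hence Theorem 3(i) implies their part (ii) up to a universal constant.

(d) Their part (i) contains the term $4\sqrt{2E'}\,\mathbb E_UT(U,X)/(\gamma n)$. Here

$$T(U,X)^2=\sum_i\bar x_i^TA_U^{-1}\bar x_i,\qquad \bar x=(x^l)_{l\le m},\qquad A_U=\tfrac12(I+\hat\Sigma_U),$$

and $\hat\Sigma_U$ is the second moment matrix of an independent landmark sample. Let $V$ be spanned by the eigenvectors of $\mathbb E\bar x\bar x^T$ with eigenvalue above $1$, so that $r\le m$. Write $\bar x^\perp$ for the component orthogonal to $V$.

Cauchy–Schwarz gives $\sum_is_i^2\le T(U,X)(\sum_i\bar x_i^{\perp T}A_U\bar x_i^\perp)^{1/2}$, and the last sum has $U$-expectation at most $\sum_is_i^2$. By Jensen's inequality, $\mathbb E_UT\ge(\sum_is_i^2)^{1/2}$. Using $e^{-x}\le1/x$ and optimizing $N$, we obtain

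$$\mathcal E_V\le\frac{\Lambda(2m)+1}n+\frac{2\sqrt\rho}{\gamma n}\,\mathbb E_UT(U,X).$$

Thus our part (i) recovers the landmark term with $\rho$ in place of $E'$. Their part (i) also has a kernel eigenvalue term, which we do not claim to dominate on every sample.

## 5 Related Work

Situ et al. (2011) handled the sample dependence of $\mathcal H_1$ by the landmark method of Shivaswamy and Jebara (2010). We use fixed PAC-Bayes priors instead, so the sample-dependent constraint enters only through empirical averages. Kloft and Blanchard (2012) obtained fast excess risk rates for MKL under assumptions that include eigenvalue decay and uncorrelated features. Theorem 1(ii) needs only bounded features.

The idea that training-only information can accelerate learning goes back to Vapnik and Vashist (2009). Our split into an idealized classifier and a residual resembles the teacher–student argument of Lopez-Paz et al. (2016), where the faster rates are assumptions. Here the fast rate follows from (1). Once the split is made, the optimistic bounds of Srebro et al. (2010) offer a route to a fast term with extra logarithmic factors. Lemma 4 and Theorem 2 identify its exact order.

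Larsen and Schalburg (2025a,b) proved tight first-order margin bounds for halfspaces and for voting over a finite set. The factor $\ln(e/\tau)$ in (2) has the form found in their work. Høgsgaard (2026) treats voting over VC classes at zero margin error. Hanneke and Kontorovich (2026) give a logarithm-free bound for the output of the hard-margin SVM. None of these results involves auxiliary labels.

Several of our tools are borrowed. Sampling voters is due to Schapire et al. (1998), and its relative entropy analysis to Langford et al. (2001). Gaussian perturbation follows Langford and Shawe-Taylor (2002). PAC-Bayes chaining appears in Audibert and Bousquet (2007), and sequences of margin levels in Koltchinskii and Panchenko (2002). Our lower bounds use a Kashin-type sign matrix and the unseen-points argument of Grønlund et al. (2020).

## 6 Conclusions and Future Work

The quadratic auxiliary loss moves the capacity of the auxiliary classifiers from a square-root term into a fast term. Under (4), the resulting bound on the worst-case gap is optimal up to a constant.

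Like the original bound, ours is informative only when $B$ is small compared with $\gamma^2n$, which limits the weighted auxiliary loss. Our lower bounds concern the whole class, so a particular training algorithm may do better. We have not shown that (2) is tight at every prescribed $\tau$. The truncated quadratic loss used in the experiments of Situ et al. (2011) also remains to be analyzed.

## APPENDIX: PROOFS

Sums over $l$ run from $1$ to $m$. All classes below have finitely many real parameters and satisfy the usual measurability conditions. We use the Donsker–Varadhan inequality $\mathbb E_QF\le\mathrm{KL}(Q\|\Pi)+\ln\mathbb E_\Pi e^F$.

### A. Four Lemmas

Let $z^l=(x^l,y^l)/\sqrt2$, so that $\|z^l\|\le1$, and let $\pi_0$ be uniform on $\{1,\dots,m\}$. A *mixture* is a function

$$f(Z)=\sum_l\pi_lu_l^Tz^l,$$

where $\|u_l\|\le1$ and $\pi$ is a probability vector with $\mathrm{KL}(\pi\|\pi_0)\le2\kappa$. The set of mixtures does not depend on the sample.

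**Lemma 1.** *Let $h\in\mathcal H_1$.*

*(a) We have $\lambda(1+\|w_l\|)^2\le5J_l$ and $\sum_ld_l\le10M$.*

*(b) Suppose that $\|a_l\|\le b_l$ and $\sum_ld_lb_l^2\le S$, where $S>0$. Then $\sum_ld_la_l^Tz^l=\sqrt{10MS}\,f$ for a mixture $f$. Each of its vectors $u_l$ is $a_l/b_l$ times a number in $[0,1]$, with $0/0=0$.*

*Proof.* (a) Let $s=\|w_l\|$. Each $|w_l^Tx_i^l-y_i^l|$ is at least $(1-s)_+$, so $J_l\ge\lambda(s^2+(1-s)_+^2)$. Since $1+s\le2s+(1-s)_+$, Cauchy–Schwarz gives the first claim. Then (1) gives $\sum_ld_l\le10\rho$, while Hölder's inequality gives $\sum_ld_l\le m^{1/q}$.

(b) Put $\pi'_l=d_lb_l/\sqrt{10MS}$. By (a) and Cauchy–Schwarz, $\|\pi'\|_1\le1$. Set

$$\pi=\pi'+(1-\|\pi'\|_1)\pi_0,\qquad u_l=(\pi'_l/\pi_l)\,a_l/b_l.$$

It remains to bound $\mathrm{KL}(\pi\|\pi_0)$, which is always at most $\ln m$. For $p>1$ let $\alpha=2p/(p+1)$, whose conjugate exponent is $2q$. Hölder's inequality gives $\|\pi'\|_\alpha\le M^{-1/2}$, and $\|\pi_0\|_\alpha=m^{-1/(2q)}\le M^{-1/2}$. By Jensen's inequality,

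$$\mathrm{KL}(\pi\|\pi_0)\le\ln m+2q\ln\|\pi\|_\alpha\le q\ln\frac{4m^{1/q}}M\le2q\ln\frac{em^{1/q}}M.\qquad\square$$

We need one standard fact. Suppose a class of sets has VC dimension at most $r$, and $PA\le s$ for all its members, where $0<s\le1$. Then, with probability at least $1-e^{-x}$,

$$\sup_A|PA-P_nA|\le c(\sqrt{s\epsilon}+\epsilon),\qquad\epsilon=\frac{(r+1)\ln(e/s)+x}n. \tag{5}$$

This is the expectation bound of Giné and Guillou (2001, Proposition 2.1) combined with Talagrand's inequality (Bousquet, 2002).

**Lemma 2.** *Fix a distribution $\Pi$ of a parameter $\omega$, classes $\mathcal A_\omega$ of VC dimension at most $r$, and $\nu\in(0,1]$. With probability at least $1-\delta$, the following holds for all distributions $Q$ and all measurable choices $A_\omega\in\mathcal A_\omega$. The function $\phi(Z)=Q(Z\in A_\omega)$ satisfies*

$$|P\phi-P_n\phi|\le c\big(\sqrt{(P\phi+\nu)\epsilon}+\epsilon\big),\qquad\epsilon=\frac{\mathrm{KL}(Q\|\Pi)+(r+1)\ln(e/\nu)+\ln(1/\delta)}n.$$

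*In particular, $P\phi\le2P_n\phi+c(\nu+\epsilon)$.*

*Proof.* Fix $\omega$ and apply (5) at the levels $s=\min(1,2^k\nu)$, $k\ge0$. There are at most $e/\nu$ distinct levels. By a union bound, with probability at least $1-e^{-x}$, all $A\in\mathcal A_\omega$ satisfy

$$|PA-P_nA|\le c\big(\sqrt{(PA+\nu)\epsilon_x}+\epsilon_x\big),\qquad\epsilon_x=\frac{(r+1)\ln(e/\nu)+x}n.$$

Let $\zeta_\omega$ be the least $x\ge0$ for which these inequalities hold. Then $\mathbb E_Xe^{\zeta_\omega/2}\le2$. By Markov's inequality, $\mathbb E_\Pi e^{\zeta_\omega/2}\le2/\delta$ with probability at least $1-\delta$. On this event, $\mathbb E_Q\zeta_\omega\le2\mathrm{KL}(Q\|\Pi)+2\ln(2/\delta)$ for every $Q$. Now average the display at $x=\zeta_\omega$ over $Q$ and apply Cauchy–Schwarz. $\square$

**Lemma 3.** *Let $\mathcal V$ be a fixed vector space of functions, of dimension $r$. Let $\Gamma$ be nondecreasing on $[1,\infty)$, with $\Gamma(t)/t$ nonincreasing and at least $r+1$. Let $\mathcal F$ be a fixed class. Suppose that for all $\eta\in(0,1]$ and $t\ge1$ there is a prior $\Pi_{\eta,t}$ such that each $f\in\mathcal F$ has a random approximation $\tilde f\sim Q$ with*

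$$\mathrm{KL}(Q\|\Pi_{\eta,t})\le\Gamma(t/\eta^2),\qquad Q\big(|\tilde f(Z)-f(Z)|>\eta\big)\le e^{-t}\ \text{ for every }Z.$$

*Then, with probability at least $1-\delta$, all $g\in\mathcal F+\mathcal V$ and all $\tau\in(0,1]$ with $P_n(g<1)\le\tau$ satisfy*

$$P(g\le0)\le\tau+c(\sqrt{\tau\epsilon_\tau}+\epsilon_\tau),\qquad\epsilon_\tau=\frac{\Gamma(\ln(e/\tau))+\ln(1/\delta)}n.$$

*Proof.* Fix $\nu=2^{-k}$, $k\ge0$, and consider $\tau\in(\nu/2,\nu]$. For $j\ge0$ put

$$\nu_j=4^{-j}\nu,\qquad t_j=\ln(e/\nu_j),\qquad\eta_j=\frac1{10(j+1)^2}.$$

Given $g=f+\ell$ with $\ell\in\mathcal V$, draw independent approximations $\tilde f_j$ with parameters $(\eta_j,t_j)$. Write $Q$ for their joint law, and let $\tilde g_j=\tilde f_j+\ell$.

Set $a_0=1/2$ and $a_j=a_{j-1}-\eta_{j-1}-\eta_j$. Since $2\sum_j\eta_j<1/2$, we have $a_j>\eta_j$. Define

$$A_0=\{\tilde g_0\le1/2\},\qquad A_j=\big(A_{j-1}\cup\{\tilde g_j\le a_j\}\big)\cap\{\tilde g_j\le1-a_j\}.$$

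Then $\{\tilde g_j\le a_j\}\subseteq A_j\subseteq\{\tilde g_j\le1-a_j\}$. Hence $\phi_j(Z)=Q(Z\in A_j)$ satisfies

$$\mathbf 1[g\le0]-\nu_j\le\phi_j\le\mathbf 1[g<1]+\nu_j. \tag{6}$$

Suppose that approximations $j-1$ and $j$ are both accurate at $Z$. Then $\tilde g_j\le a_j$ implies $\tilde g_{j-1}\le a_{j-1}$, and hence $Z\in A_{j-1}$. Likewise, $Z\in A_{j-1}$ implies $\tilde g_j\le1-a_j$. So the membership of $Z$ does not change at step $j$. It follows that

$$Q(Z\in A_j\triangle A_{j-1})\le(\nu_{j-1}+\nu_j)/e\le2\nu_j\quad\text{for every }Z. \tag{7}$$

Apply Lemma 2 to $A_0$, and to $A_j\setminus A_{j-1}$ and $A_{j-1}\setminus A_j$ for $j\ge1$. Use $\omega=(\tilde f_0,\dots,\tilde f_j)$, the product prior, the level $\nu_j$, and failure probability $\delta2^{-k-j-3}$. Over all $k$ and $j$, these probabilities sum to at most $\delta$.

For fixed $\omega$ and varying $\ell$, each of these sets is a fixed Boolean combination of at most $2j+1$ sets from classes of VC dimension at most $r$. By Sauer's lemma, the resulting class has VC dimension at most $cr(j+1)^2$. The divergence is at most

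$$\sum_{i\le j}\Gamma(t_i/\eta_i^2)\le c(j+1)^6\,\Gamma(t_0).$$

Thus the quantity $\epsilon$ of Lemma 2 is at most $\epsilon^{(j)}:=c(j+1)^6\epsilon_\nu$. For $j\ge1$, Lemma 2 and (7) give

$$|(P-P_n)(\phi_j-\phi_{j-1})|\le c\min\Big\{\nu_j,\ \sqrt{\nu_j\epsilon^{(j)}}+\epsilon^{(j)}\Big\}\le c(j+1)^32^{-j}\sqrt{\nu\epsilon_\nu}.$$

These bounds sum to $c\sqrt{\nu\epsilon_\nu}$.

For $j=0$, (6) gives $P_n\phi_0\le2\nu$. Lemma 2 then gives $P\phi_0\le c(\nu+\epsilon_\nu)$, and so $(P-P_n)\phi_0\le c(\sqrt{\nu\epsilon_\nu}+\epsilon_\nu)$. Add the increments, use (6), and let $j\to\infty$. Since $\nu\le2\tau$ and $\epsilon_\nu\le\epsilon_\tau$, the claim follows. $\square$

**Lemma 4.** *Fix $\theta\in(0,1/2)$. With probability at least $1-\delta$, every mixture $f$ with $\sum_i(u_l^Tz_i^l)^2\le\lambda$ for all $l$ satisfies*

$$P(|f|>2\theta)\le\frac cn\Big[\frac{\lambda+\ln(e+n\theta^2)}{\theta^2}+\frac\kappa\theta+\ln\frac1\delta\Big].$$

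*Proof.* For $1\le j\le k=\lfloor1/\theta\rfloor$ put

$$t_j=\ln\big(j^2(e+n\theta^2)\big),\qquad\sigma_j^2=\frac{j^2\theta^2}{8t_j}.$$

Under $Q$, independently for each $j$, draw $l_j\sim\pi$ and then $\tilde u_j\sim\mathcal N(u_{l_j},\sigma_j^2I)$. Under the prior $\Pi$, use $\pi_0$ and centered Gaussians. Then

$$\mathrm{KL}(Q\|\Pi)\le2\kappa k+\sum_j\frac{4t_j}{j^2\theta^2}\le\frac{2\kappa}\theta+\frac{c\ln(e+n\theta^2)}{\theta^2}.$$

Let $A=\{Z:\ |\tilde u_j^Tz^{l_j}|>j\theta\text{ for some }j\le k\}$ and $\phi(Z)=Q(Z\in A)$.

Suppose that $|f(Z)|>2\theta$. For $l\sim\pi$, the variable $Y=|u_l^Tz^l|$ lies in $[0,1]$ and has mean above $2\theta$. Therefore

$$\sum_{j=1}^k\Pr(Y>j\theta)\ge\mathbb EY/\theta-1>1.$$

Symmetric noise preserves an exceedance with probability at least $1/2$. By independence, $\phi(Z)\ge1-e^{-1/2}>1/3$. Hence $P(|f|>2\theta)\le3P\phi$.

On the sample, an exceedance requires either $|u_{l_j}^Tz_i^{l_j}|>j\theta/2$ or noise larger than $j\theta/2$ in absolute value. Thus

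$$nP_n\phi\le\sum_j\Big(\frac{4\lambda}{j^2\theta^2}+2ne^{-t_j}\Big)\le\frac{c(\lambda+1)}{\theta^2}.$$

Apply Lemma 2 with $r=0$ and $\nu=\min(1,1/(n\theta^2))$. $\square$

### B. Proof of Theorem 1

Write $h=g+R$, where

$$g=d_{m+1}w_{m+1}^Tx^{m+1}+\sum_ld_l(v_l^Tx^l+y^l),\qquad R=\sum_ld_l(w_l^Tx^l-y^l).$$

Cauchy–Schwarz, (1) and Lemma 1(a) give

$$\sum_iR(Z_i)^2\le20MB=20\gamma^2N_v. \tag{8}$$

We first show, for either choice of $\mathcal E$, that with probability at least $1-\delta/2$ every $h\in\mathcal H_1$ satisfies

$$P(|R|>\gamma/3)\le c\Big(\mathcal E+\frac{N_v+\ln(2/\delta)}n\Big). \tag{9}$$

**The residual in part (i).** Let $u=(d_lw_l)_{l\le m}$, so that $\|u\|^2\le2\rho$. Let $\bar x^\perp$ be the component of $(x^l)_{l\le m}$ orthogonal to $V$. Then $R=\ell+u^T\bar x^\perp$, where $\ell$ belongs to a fixed function space of dimension at most $m+r$.

For an integer $N\ge1$ take $\sigma^2=\rho/(72N)$, $\Pi=\mathcal N(0,\sigma^2I)$ and $Q=\mathcal N(u,\sigma^2I)$. The divergence is at most $72N$. For fixed $\tilde u$ and varying $\ell$, the sets $\{|\ell+\tilde u^T\bar x^\perp|>\gamma/3\}$ have VC dimension at most $c(m+r)$.

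By symmetry of the noise, the corresponding $\phi$ is at least $1/2$ wherever $|R|>\gamma/3$. Splitting at $\gamma/6$ and using (8), we get

$$nP_n\phi\le720N_v+2\sum_i\exp\big(-N\gamma^2/(\rho s_i^2)\big).$$

Apply Lemma 2 with $\nu=\min(1,(m+r)/n)$ and failure probability $\delta2^{-N-1}$. A union bound over $N$ proves (9).

**The residual in part (ii).** Use Lemma 1(b) with $a_l=\sqrt2(w_l,-1)$, $b_l^2=10J_l/\lambda$ and $S=20\rho$. Lemma 1(a) ensures that $\|a_l\|\le b_l$. We obtain $R=\gamma\sqrt{200N_w}\,f$ for a mixture $f$ with

$$\sum_i(u_l^Tz_i^l)^2\le J_l/b_l^2\le\lambda.$$

Put $\theta=(7200N_w)^{-1/2}$, so that $|R|>\gamma/3$ means $|f|>2\theta$. If $\theta\ge1/2$, this event is empty. Otherwise Lemma 4 gives (9), because $\lambda N_w=N_v$.

**The idealized classifier.** We apply Lemma 3 to $\bar g=3y^{m+1}g/\gamma-1$. Use Lemma 1(b) with $b_l=\|a_l\|$ in one of two ways.

- If $M^2/\gamma^2\le m$, take $a_l=\sqrt2(v_l,1)$ and $S=4B+20M$. Let $\mathcal V$ be the constant functions.
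- Otherwise, take $a_l=\sqrt2(v_l,0)$ and $S=4B$. Let $\mathcal V$ be spanned by $1$ and the $m$ functions $y^{m+1}y^l$.

In both cases $\dim\mathcal V\le1+N_y$ and $\bar g\in\mathcal F+\mathcal V$, where

$$\mathcal F=\big\{y^{m+1}(u_0^Tx^{m+1}+\beta f):\ \|u_0\|^2\le18N_0,\ f\text{ a mixture}\big\}$$

and $\beta^2=90MS/\gamma^2\le1800(N_v+N_y)$.

Fix $\eta$ and $t$. Perturb $u_0$ by Gaussian noise with covariance $\frac{\eta^2}{24t}I$. The divergence from the centered Gaussian is at most $216N_0t/\eta^2$. At any point, the error exceeds $\eta/2$ with probability at most $2e^{-3t}$.

If $\beta\le\eta/2$, approximate $\beta f$ by zero. Otherwise let $k=\lceil48\beta^2t/\eta^2\rceil\le52\beta^2t/\eta^2$. Independently for $j\le k$, draw $l_j\sim\pi$ and $\tilde u_j\sim\mathcal N(u_{l_j},I)$, and use $\frac\beta k\sum_j\tilde u_j^Tz^{l_j}$. Each term $\tilde u_j^Tz^{l_j}$ has mean $f(Z)$ and is sub-Gaussian with variance proxy $2$. So the error again exceeds $\eta/2$ with probability at most $2e^{-3t}$.

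For this second approximation there are two priors, both with centered Gaussians.

- Independent uniform indices give divergence at most $k/2+2\kappa k$.
- Sorting the indices does not change the law of the approximation. A uniform prior on sorted tuples gives divergence at most $k/2+\ln\binom{m+k-1}k\le k/2+2k\ln(e+m/k)$.

The smaller of the two bounds is at most $3\Psi(k)$, and the choice does not depend on $f$. Since $4e^{-3t}\le e^{-t}$, Lemma 3 applies, with failure probability $\delta/2$, to

$$\Gamma(t)=c\big[(1+N_0)t+\Psi((N_v+N_y)t)\big].$$

**Combining the parts.** We have $L(h)\le P(\bar g\le0)+P(|R|>\gamma/3)$. Also $P_n(\bar g<1)\le\hat L_\gamma(h)+P_n(|R|>\gamma/3)$. By (8), therefore,

$$P_n(\bar g<1)\le\tau':=\min(1,\tau+180N_v/n).$$

Apply Lemma 3 at $\tau'$ and add (9). Since $H(\tau')\le H(\tau)$ and $N_v\le H(\tau)$, we obtain (2).

Inequality (3) is trivial if $H(1)\ge n$. Otherwise take $\tau=\max(\hat L_\gamma(h),\sqrt{H(1)/n})$ and use $H(\tau)\le H(1)\ln(e/\tau)\le H(1)/\tau$. $\square$

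### C. Proof of Theorem 2

Under (4) we have $C_l=\lambda$, $N_0\ge c_0^{-2}$ and $N_w\ge M^2/\gamma^2\ge c_0^{-2}$. We take $c_0\le1/80$. For (i) and (ii), it suffices to attain each term separately, capped at $1$, and then choose the distribution for the largest term.

Let $\mathbf e_0,\mathbf e_1,\dots$ be orthonormal. Unspecified weights and classifier vectors are zero. Unspecified features and labels are arbitrary constants of unit norm.

**Layouts.** Put $\mu=M/20$, so that $\lambda\mu\le B/20$. Let $k\ge1$ and $0\le b\le\kappa$ be integers with $2k2^b\le m$, and let $G$ be the largest multiple of $2k$ not exceeding $m2^{-b}$. The *$(k,b)$ layout* uses $G$ groups of $2^b$ tasks, and each group has total weight $\mu/G$.

Since $G\ge m2^{-b-1}$, for $p>1$ the auxiliary weights have $p$-norm at most

$$\mu G^{-1/q}\le2\mu m^{-1/q}e^{\kappa/q}\le2e\mu/M<1/2.$$

For $p=1$ the norm is $\mu\le1/20$. So any $d_{m+1}\le1/2$ is allowed.

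A *balanced* layout gives half of the groups the constant auxiliary label $1$, and the other half the constant label $-1$. Hence $\sum_ld_ly^l=0$. Its features are $x^l=(\mathbf e_0+\varphi_l)/\sqrt2$, where $\varphi_l\perp\mathbf e_0$ is a unit vector depending on the example. Unless stated otherwise, we take $w_l=\sqrt2(y^l\mathbf e_0+u_l)$ with $u_l\perp\mathbf e_0$. Then

$$w_l^Tx^l-y^l=u_l^T\varphi_l.$$

If this vanishes on the sample, then $J_l=2\lambda(1+\|u_l\|^2)$.

**From shattering to a gap.** An *atom* is a choice of all features and auxiliary labels. Call $D$ atoms *shattered* if, for every sample from them and all signs $\varepsilon_j$, some $h\in\mathcal H_1$ has $\varepsilon_jh\ge\gamma$ at each atom $j$.

Draw uniformly from $D'=\min(D,n)$ shattered atoms, with independent uniform main labels. Let $S_j$ be the sum of the main labels observed at atom $j$, and let $Y=\sum_j|S_j|$. Choosing the majority signs gives

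$$L(h)=\tfrac12,\qquad\hat L_\gamma(h)=\tfrac12-\frac Y{2n}.$$

We have $\mathbb ES_j^2=n/D'$ and $\mathbb ES_j^4\le4(n/D')^2$. Hölder's inequality gives $\mathbb EY\ge\frac12\sqrt{nD'}$, and $\mathbb EY^2\le nD'$. By the Paley–Zygmund inequality, the gap is at least $\frac18\sqrt{D'/n}$ with probability at least $1/16$.

A single atom gives the confidence term. Indeed, for $\delta\le c_0$, a sum of $n$ independent signs has absolute value at least $c\min(n,\sqrt{n\ln(1/\delta)})$ with probability greater than $\delta$ (Montgomery-Smith, 1990).

**The capacities $N_0$ and $N_v$.** Take $x^{m+1}=\mathbf e_j$ at atom $j$, $d_{m+1}=1$ and $w_{m+1}=\gamma\sum_j\varepsilon_j\mathbf e_j$. This shatters $\lfloor N_0\rfloor$ atoms.

Next use the balanced $(1,0)$ layout with $\varphi_l=\mathbf e_j$, $u_l=0$ and $v_l=\sqrt2(\gamma/\mu)\sum_{j\le D}\varepsilon_j\mathbf e_j$. The left side of (1) is at most $B/10+2\gamma^2D/\mu$. So $\lfloor N_v/40\rfloor$ atoms are shattered.

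**Selecting tasks.** Suppose that $1\le b\le\kappa$ and $100k2^b\le m$. The $(k,b)$ layout then has $G\ge100k$. Let $W$ be a uniformly random $k\times G$ sign matrix with columns $W_g$. Khintchine's inequality gives $\mathbb E|W_g^Tu|\ge1/\sqrt2$ for unit $u$. Symmetrization and contraction give

$$\mathbb E\sup_{\|u\|=1}\sum_g\big(\mathbb E|W_g^Tu|-|W_g^Tu|\big)\le2\sqrt{Gk}\le G/5.$$

So we may fix $W$ with $\|W^Tu\|_1\ge\frac G2\|u\|$ for all $u$. Comparing support functions shows that $W[-1,1]^G$ contains the Euclidean ball of radius $G/2$.

Index the atoms by $(i,j)$ with $i\le k$ and $j\le b$. Index the tasks by $l=(g,\sigma)$ with $g\le G$ and $\sigma\in\{-1,1\}^b$. Put $\chi_l(i,j)=W_{ig}\sigma_j$. Given signs $\varepsilon_{ij}$, choose $a_{gj}\in[-1,1]$ such that

$$\sum_gW_{ig}a_{gj}=\frac{G\varepsilon_{ij}}{2\sqrt k}.$$

Spread the weight of group $g$ according to a distribution on $\sigma$ with mean $(a_{gj})_{j\le b}$. Then

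$$\sum_ld_l\chi_l(i,j)=\frac{\mu\varepsilon_{ij}}{2\sqrt k}.$$

We realize this sum in two ways.

- *Through the labels.* Take $y^l=\chi_l$, $x^l=\chi_l\mathbf e_0$ and $w_l=\mathbf e_0$. The cost in (1) is $\lambda\mu$. The margin is at least $\gamma$ if $k\le M^2/(1600\gamma^2)$.
- *Through the adaptation vectors.* Use the balanced layout with $\varphi_l=\chi_l\mathbf e_1$, $u_l=0$ and $v_l=\sqrt{B/\mu}\,\mathbf e_1$. The cost is at most $11B/10$. The margin is at least $\gamma$ if $k\le N_v/160$.

In either case, $kb$ atoms are shattered.

Let $N=\max(N_v,N_y)\ge1$, so that $\Psi(N_v+N_y)\le2\Psi(N)$. If $m<200$ or $N>m$, then $\Psi(N)\le c(1+N_v)$, which has already been attained. Otherwise take

$$k=\Big\lfloor\min\Big\{\frac{\max(N_v,M^2/\gamma^2)}{1600},\frac m{200}\Big\}\Big\rfloor,\qquad b=\Big\lfloor\min\Big\{\kappa,\log_2\frac m{100k}\Big\}\Big\rfloor.$$

Then $k,b\ge1$ and $k\ge cN$. Hence $kb\ge c\Psi(k)\ge c\Psi(N)$. This completes the term $\sqrt{H(1)/n}$.

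**Setup for the fast terms.** Now let the main label always be $1$. Take $x^{m+1}=\mathbf e_0$, $d_{m+1}=1/2$ and $w_{m+1}=2\gamma\mathbf e_0$. In a balanced layout with $v_l=0$,

$$h=\gamma+\sum_ld_lu_l^T\varphi_l.$$

Suppose that every task of positive weight has $u_l^T\varphi_l=0$ on the sample and

$$\mu\|u_l\|/\gamma\le\sqrt{N_w/40}. \tag{10}$$

Then the cost in (1) is at most $B/10+B+2\gamma^2\le2B$. So $h\in\mathcal H_1$, and $h$ has zero margin error and zero auxiliary loss.

**The term $\Lambda(N_w)/n$.** Put

$$k=\lfloor\min(N_w/160,n)\rfloor\ge1,\qquad x=n/k,\qquad K=\lceil8n/\ln(ex)\rceil.$$

Use the balanced $(1,0)$ layout on $K$ equally likely atoms, with $\varphi_l=\mathbf e_j$ at atom $j$. The expected number of unseen atoms is at least

$$Ke^{-2n/K}\ge\frac{8kx}{\sqrt{ex}\,\ln(ex)}\ge4k.$$

The events that different atoms are unseen are negatively correlated, so the variance of this number is at most its mean. By Chebyshev's inequality, with probability at least $5/9$ there is a set $I$ of $k$ unseen atoms.

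Take $u_l=-(2\gamma/\mu)\sum_{j\in I}\mathbf e_j$. Then (10) holds and $h=-\gamma$ on $I$. Therefore $L(h)=k/K\ge c\min(1,\Lambda(N_w)/n)$.

**The term $\kappa\sqrt{N_w}/n$.** If $\kappa\le\sqrt{N_w}$ or $N_w\ge n$, the previous construction suffices. Otherwise put

$$k=\lfloor\sqrt{N_w/160}\rfloor,\qquad b=\lfloor\min(\kappa/2,n/k)\rfloor.$$

Both are at least $1$, and $2k2^b\le(\kappa/2)e^{\kappa/2}\le e^{\kappa-1}\le m$. So the balanced $(k,b)$ layout is available.

Give each atom $(i,j)$, $i\le k$, $j\le b$, probability $1/(2n)$, and put the remaining mass on one further atom. Assign $G/k$ groups to each row $i$, and index the tasks of a group by the subsets $S\subseteq\{1,\dots,b\}$. A task with row $i$ and subset $S$ has $\varphi_l=\mathbf e_1$ on $\{i\}\times S$, and $\varphi_l=\mathbf e_2$ elsewhere. This defines $P$.

Given the sample, put the whole weight of each group on the task whose subset is the unseen part of its row. Take $u_l=-(2k\gamma/\mu)\mathbf e_1$. Then (10) holds, and the residuals of the weighted tasks vanish on the sample. Each row carries weight $\mu/k$, so $h=-\gamma$ at every unseen atom $(i,j)$.

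On average, at most $kb/2$ of these atoms are seen. By Markov's inequality, at least $kb/4$ are unseen with probability at least $1/3$. In that case

$$L(h)\ge\frac{kb}{8n}\ge c\min\big(1,\kappa\sqrt{N_w}/n\big).$$

This proves (i) and (ii).

**Part (iii).** For $l\le m$ take $x^l=\mathbf e_j$ at atom $j$, $d_l=M/m$ and $w_l=(\gamma/M)\sum_{j\le D}\varepsilon_j\mathbf e_j$. Then $\|\boldsymbol d\|_p\le1$. Without the auxiliary loss, the cost is $\lambda\gamma^2D/M=BD/N_w$. So the enlarged class shatters $\lfloor N_w\rfloor$ atoms, and the shattering argument above applies. $\square$

### D. Proof of Theorem 3

(i) Apply Lemma 1(b) with $a_l=\sqrt2(w_l+v_l,0)$, $b_l=\|a_l\|$ and $S=8(B+\rho)$. It shows that $h/\gamma$ belongs to the fixed class of functions

$$u_0^Tx^{m+1}+\sqrt{80(N_v+N_w)}\,f,$$

where $\|u_0\|^2\le2N_0$ and $f$ is a mixture.

Let $Y_l=\|\sum_i\varepsilon_iz_i^l\|^2/n$, with independent uniform signs $\varepsilon_i$. For a standard Gaussian vector $\zeta$,

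$$\mathbb E_\varepsilon e^{Y_l/4}=\mathbb E_\zeta\mathbb E_\varepsilon e^{\sum_i\varepsilon_i\zeta^Tz_i^l/\sqrt{2n}}\le\mathbb E_\zeta e^{\sum_i(\zeta^Tz_i^l)^2/(4n)}\le\sqrt2,$$

where the last step uses Jensen's inequality for the average over $i$. By the Donsker–Varadhan and Jensen inequalities,

$$\mathbb E_\varepsilon\sup_{\mathrm{KL}(\pi\|\pi_0)\le2\kappa}\sum_l\pi_lY_l\le4(2\kappa+\ln\sqrt2)\le c\kappa.$$

Hence the mixtures have Rademacher complexity at most $c\sqrt{\kappa/n}$. The fixed class therefore has complexity $\mathfrak R\le c\sqrt{(N_0+\kappa(N_v+N_w))/n}$.

The standard Rademacher margin bound (Koltchinskii and Panchenko, 2002) states that, with probability at least $1-\delta$, the risk of every function in the class is at most its empirical ramp loss plus $c\mathfrak R+c\sqrt{\ln(1/\delta)/n}$. The ramp loss at example $i$ is at most $\xi_i/\gamma$, which proves (i).

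(ii) Let $\epsilon=\min(1,\sqrt{N_w/(160n)})$ and $\beta=2\epsilon\gamma/\mu\le1/2$. Use the balanced $(1,0)$ layout on $K=\lceil2n/\epsilon\rceil$ equally likely atoms, with $\varphi_l=\mathbf e_j$ at atom $j$ and main label $1$. Take $x^{m+1}=\mathbf e_0$, $d_{m+1}=1/2$, $w_{m+1}=2\epsilon\gamma\mathbf e_0$ and

$$w_l=\sqrt2\Big((y^l-\beta)\mathbf e_0+\beta\sum_{j\text{ seen}}\mathbf e_j\Big).$$

Then $w_l^Tx^l-y^l$ is $0$ at seen atoms and $-\beta$ at unseen atoms. The cost in (1) is at most

$$\lambda\mu\big(\tfrac92+2\beta^2n\big)+2\gamma^2\le\frac B4+\frac{160B\epsilon^2n}{N_w}+2\gamma^2\le2B.$$

So $h\in\mathcal H_1$. It equals $\epsilon\gamma$ at seen atoms and $-\epsilon\gamma$ at all others. Its hinge loss is $1-\epsilon$, while $L(h)\ge1-n/K\ge1-\epsilon/2$. The gap is therefore at least $\epsilon/2$. $\square$
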